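\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\set}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cm}{cm}

\title{A short proof of the maximal cosine measure\\ of orthogonally structured positive bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hare, Jarry-Bolduc and Planiden determined the largest cosine measure of a
positive basis of $\R^n$ of given size that splits into minimal positive bases
of pairwise orthogonal subspaces. We prove their theorem directly from the
definition of the cosine measure. One explicit test vector gives the upper
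bound, and the triangle inequality shows that the bound is attained. No Gram
matrix, active set or earlier optimality theorem is needed. Choosing the test
vector at random gives the same bound when the subspaces are merely
complementary, and shows that optimality forces them to be orthogonal. The same
authors proved this last statement in $\R^3$ and conjectured it in $\R^n$.
\end{abstract}

\noindent\textbf{Keywords:} Positive basis $\cdot$ Cosine measure $\cdot$
Regular simplex $\cdot$ Derivative-free optimization

\section{Introduction}\label{sec:intro}

Positive bases go back to Davis \cite{Davis}. They are the inclusion-minimal
sets whose nonnegative combinations fill $\R^n$, and their size $s$ satisfies
$n+1\le s\le 2n$. In derivative-free optimization they serve as the polling
directions of direct search methods. The guarantees for these methods improve
with the \emph{cosine measure} of the set, which is the cosine of the largest
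angle that a direction can make with its nearest polling direction
\cite{CSV,KLT}. It is therefore natural to ask which positive bases of a given
size have the largest cosine measure.

N{\ae}vdal \cite{Naevdal} answered this question for $s=n+1$ and $s=2n$. For
the sizes in between, Hare, Jarry-Bolduc and Planiden \cite{HJP} introduced the
class $\Omega$ of positive bases that split into minimal positive bases of
complementary subspaces, and the subclass $\Omega^+$ in which the subspaces are
orthogonal. Their main theorem states that optimal blocks of nearly equal
dimensions are optimal over $\Omega^+$. They also showed that optimality over
$\Omega$ forces orthogonality when $(n,s)=(3,5)$, and conjectured that it always
does. Hare, Jarry-Bolduc, Kerleau and Royer \cite{HJKR} later showed how to
recognize the members of $\Omega^+$, which they call orthogonally structured
positive bases, and how to compute their cosine measures efficiently.

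For arbitrary sets of $s$ unit vectors, maximizing the cosine measure amounts to
covering the sphere by $s$ equal caps of least radius. B\"or\"oczky and Wintsche
\cite{BW} solved this problem for $s=n+2$. For $s=2n$, Borodachov
\cite{Borodachov} treated antipodal sets, and Ivanov \cite{Ivanov} recently
proved the sharp bound $1/\sqrt n$ for all sets. These results do not give the
theorem of \cite{HJP} for $n+2<s<2n$, and we do not use them.

The proof in \cite{HJP} evaluates the cosine measure of a maximizer exactly. It
relies on the theorem of \cite{HJ} that expresses the cosine measure through the
inverse Gram matrix of a basis of active vectors, on a description of the bases
contained in a member of $\Omega$, and on N{\ae}vdal's theorem for each block.
This leads to the sum of the squares of the block dimensions, which is then
minimized. We keep that last step and dispense with the three ingredients before
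it. The point is that a competitor's cosine measure never has to be evaluated,
since a single test vector bounds it well enough. We obtain this vector by
discarding, in each block, the element with the smallest coefficient in the
block's linear relation.

The tools are classical. The estimate for one block is a form of the inequality
$R\ge m\rho$ between the circumradius and inradius of an $m$-simplex, and our use
of weights is close to the proof of that inequality by Klamkin and Tsintsifas
\cite{KT}. The extension to $\Omega$ is a weighted version of the random sign
argument for balancing vectors \cite[Section 2.4]{AS}.

Section \ref{sec:prel} fixes the definitions. Section \ref{sec:plus} proves the
main theorem of \cite{HJP}. Section \ref{sec:omega}, which is not needed for that
proof, settles the conjecture on $\Omega$. Section \ref{sec:conc} records what
is left unanswered.

\section{Preliminaries}\label{sec:prel}

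Throughout, $L$ is a nonzero subspace of $\R^n$. As in \cite{HJP}, the elements
of a positive basis are taken to be unit vectors.

\begin{definition}[Positive basis]
A finite set $\D\subset L$ \emph{positively spans} $L$ if every vector of $L$ is
a nonnegative combination of its elements. It is a \emph{positive basis} of $L$
if, in addition, no proper subset positively spans $L$. A positive basis of $L$
with $\dim L+1$ elements is called \emph{minimal}.
\end{definition}

\begin{definition}[Cosine measure]
For a positive basis $\D$ of $L$, let
\[
 h_\D(x)=\max_{d\in\D}d^\top x,
 \qquad
 \cm(\D)=\min_{x\in L\setminus\{0\}}\frac{h_\D(x)}{\|x\|}.
\]
The number $\cm(\D)$ is the \emph{cosine measure} of $\D$.
\end{definition}

The cosine measure is positive: if $0\ne x=\sum_d\alpha_d d$ with
$\alpha_d\ge0$, then $\sum_d\alpha_d\,d^\top x=\|x\|^2>0$.

\begin{definition}[Optimal positive basis]
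A member of a class of positive bases is \emph{optimal over} that class if no
member has a larger cosine measure. A minimal positive basis of $L$ is called
\emph{optimal} if it is optimal over the minimal positive bases of $L$.
\end{definition}

\begin{definition}[The sets $\Omega$ and $\Omega^+$ \cite{HJP}]
Fix $n$ and $s$ with $n+1\le s\le 2n$, and put $q=s-n$. The set $\Omega$ consists
of the unions $\D=\D_1\cup\dots\cup\D_q$, where $\R^n=L_1\oplus\dots\oplus L_q$
and $\D_i$ is a minimal positive basis of $L_i$. We call $\D_i$ a \emph{block}
of dimension $m_i=\dim L_i\ge1$. The set $\Omega^+$ consists of those unions in
which the $L_i$ are pairwise orthogonal.
\end{definition}

Each such union is a positive basis of $\R^n$ of size $s$. Indeed, since the sum
is direct, a subset of $\D$ positively spans $\R^n$ exactly when its part in each
$L_i$ positively spans $L_i$.

We need one standard fact and one standard example.

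\begin{lemma}[Positive relation]\label{lem:relation}
If a finite set $\set$ positively spans $L$, then there are weights $\lambda_d>0$
with $\sum_{d\in\set}\lambda_d=1$ and $\sum_{d\in\set}\lambda_d d=0$. Hence
$\set\setminus\{d\}$ spans $L$ linearly for every $d\in\set$.
\end{lemma}

\begin{proof}
Write $-\sum_d d=\sum_d\alpha_d d$ with $\alpha_d\ge0$, and take $\lambda_d$
proportional to $1+\alpha_d$.
\end{proof}

In particular, fewer than $\dim L+1$ vectors cannot positively span $L$, and
deleting any element of a minimal positive basis leaves a linear basis.

\begin{example}[Regular simplex]\label{ex:regular}
Let $m=\dim L$, and identify $L$ isometrically with the hyperplane
$\one^\perp\subset\R^{m+1}$, where $\one=e_0+\dots+e_m$. The unit vectors
\[
 d_j=\sqrt{\tfrac{m+1}{m}}\,\Bigl(e_j-\tfrac{1}{m+1}\one\Bigr),
 \qquad j=0,\dots,m,
\]
have pairwise dot products $-1/m$. Any $m+1$ unit vectors with these dot products
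are an isometric copy of them, and are said to form a \emph{regular simplex}. We
have $\sum_j d_j=0$, and $\sum_j(d_j^\top x)d_j=\frac{m+1}{m}x$ for $x\in L$.
Therefore
\begin{equation}\label{eq:regular}
 x=\frac{m}{m+1}\sum_{j=0}^m(d_j^\top x-t)\,d_j
 \qquad\text{for all } x\in L,\ t\in\R.
\end{equation}
Taking $t=\min_j d_j^\top x$ shows that a regular simplex positively spans $L$,
so it is a minimal positive basis of $L$.
\end{example}

\section{Main Results}\label{sec:main}

Write $n=qa+r$ with integers $a\ge1$ and $0\le r<q$, and set
\[
 N=(q-r)a^2+r(a+1)^2 .
\]
Call the block dimensions \emph{balanced} if $q-r$ of them equal $a$ and $r$ of
them equal $a+1$. Every integer $m$ satisfies $(m-a)(m-a-1)\ge0$. Summing this
over dimensions $m_1,\dots,m_q$ with total $n$ gives
\begin{equation}\label{eq:integers}
 \sum_{i=1}^q m_i^2\ \ge\ (2a+1)n-qa(a+1)\ =\ N.
\end{equation}
Equality holds exactly when every $m_i$ is $a$ or $a+1$, that is, when the
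dimensions are balanced.

\subsection{Optimality over $\Omega^+$}\label{sec:plus}

We begin with a single block.

\begin{lemma}[One block]\label{lem:block}
Let $\D=\{d_0,\dots,d_m\}$ be a minimal positive basis of $L$.
\begin{enumerate}
\item[(a)] Some $x\in L$ satisfies $h_\D(x)=1$ and $\|x\|\ge m$.
\item[(b)] If $\D$ is a regular simplex or is optimal, then
$\|x\|\le m\,h_\D(x)$ for every $x\in L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take the relation $\sum_j\lambda_jd_j=0$ of Lemma \ref{lem:relation},
numbered so that $\lambda_0$ is the smallest weight. Since $d_1,\dots,d_m$ is a
basis of $L$, some $x\in L$ satisfies $d_1^\top x=\dots=d_m^\top x=1$. Then
\[
 \|x\|\ \ge\ -d_0^\top x\ =\ \frac{\lambda_1+\dots+\lambda_m}{\lambda_0}\ \ge\ m.
\]
In particular $d_0^\top x<0$, so $h_\D(x)=1$.

(b) For a regular simplex, apply the triangle inequality to \eqref{eq:regular}
with $t=h_\D(x)$. Since $\sum_jd_j=0$, this gives
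\[
 \|x\|\ \le\ \frac{m}{m+1}\sum_{j=0}^m(t-d_j^\top x)\ =\ mt.
\]
Thus a regular simplex has cosine measure at least $1/m$. The same then holds for
an optimal $\D$, which is the claim.
\end{proof}

The main theorem of \cite{HJP}, together with the optimal value, now follows from
Pythagoras' theorem.

\begin{theorem}[Optimal positive bases over $\Omega^+$ \cite{HJP}]\label{thm:plus}
Suppose that $\D^*\in\Omega^+$ has optimal blocks and balanced dimensions. Then
$\D^*$ is optimal over $\Omega^+$, and
\[
 \cm(\D^*)=\frac1{\sqrt N}
 =\frac{1}{\sqrt{(s-n-r)\left\lfloor\frac{n}{s-n}\right\rfloor^2
 +r\left\lceil\frac{n}{s-n}\right\rceil^2}} .
\]
\end{theorem}

\begin{proof}
Let $\D$ be any member of $\Omega^+$. For $x=x_1+\dots+x_q$ with $x_i\in L_i$,
orthogonality gives
\[
 \|x\|^2=\sum_i\|x_i\|^2
 \qquad\text{and}\qquad
 h_\D(x)=\max_i h_{\D_i}(x_i).
\]
Choose each $x_i$ by Lemma \ref{lem:block}(a). Then $h_\D(x)=1$, and
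$\|x\|^2\ge\sum_i m_i^2\ge N$ by \eqref{eq:integers}. Hence
$\cm(\D)\le1/\sqrt N$.

If the blocks of $\D$ are optimal, then for every $x\in\R^n$ Lemma
\ref{lem:block}(b) gives $\|x_i\|\le m_ih_{\D_i}(x_i)\le m_ih_\D(x)$. Squaring
and summing, we obtain
\begin{equation}\label{eq:lower}
 \cm(\D)\ \ge\ \Bigl(\sum_i m_i^2\Bigr)^{-1/2}.
\end{equation}
For $\D=\D^*$ the right-hand side equals $1/\sqrt N$.
\end{proof}

By Lemma \ref{lem:block}, every minimal positive basis in dimension $m$ has
cosine measure at most $1/m$, and a regular simplex attains this value. So a
positive basis $\D^*$ as in the theorem exists for all $n$ and $s$: place regular
simplices in orthogonal subspaces of balanced dimensions. Consequently, every
optimal positive basis over $\Omega^+$ has cosine measure $1/\sqrt N$.

\subsection{Optimality over $\Omega$}\label{sec:omega}

Without orthogonality, the contributions of the blocks to the test vector may
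partly cancel. The remedy is to discard a random element of each block, using the
weights as probabilities. The cross terms then vanish on average.

\begin{theorem}[Orthogonality of the blocks]\label{thm:omega}
Every $\D\in\Omega$ satisfies $\cm(\D)\le\bigl(\sum_i m_i^2\bigr)^{-1/2}$.
Equality holds if and only if the blocks are pairwise orthogonal regular
simplices.
\end{theorem}

\begin{proof}
Give each block the weights $\lambda_d$ of Lemma \ref{lem:relation}. For
$d\in\D_i$, define $v_d\in\R^n$ by
\begin{equation}\label{eq:v}
 e^\top v_d=1\quad(e\in\D_i\setminus\{d\}),
 \qquad
 v_d\perp L_k\quad(k\ne i).
\end{equation}
This is possible because $\D_i\setminus\{d\}$ is a basis of $L_i$ and
$\R^n=L_1\oplus\dots\oplus L_q$. The relation in $\D_i$ gives
$d^\top v_d=1-1/\lambda_d<0$. It follows that
\begin{equation}\label{eq:means}
 \sum_{d\in\D_i}\lambda_dv_d=0
 \qquad\text{and}\qquad
 \sum_{d\in\D_i}\lambda_d\,d^\top v_d=\sum_{d\in\D_i}(\lambda_d-1)=-m_i .
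\end{equation}
For the first identity, note that the sum is orthogonal to $L_k$ for $k\ne i$,
and that its dot product with $e\in\D_i$ is $(1-\lambda_e)+(\lambda_e-1)=0$.

Independently in each block, select one element, choosing $d$ with probability
$\lambda_d$. Let $X$ be the sum of the $q$ corresponding vectors $v_d$. Then
$e^\top X<0$ if $e\in\D$ was selected, and $e^\top X=1$ otherwise. So
$h_\D(X)=1$, and $\|X\|\le1/\cm(\D)$ for every outcome. By \eqref{eq:means}, the
independent summands of $X$ have mean zero, and therefore
\[
 \frac1{\cm(\D)^2}\ \ge\ \mathbb{E}\|X\|^2
 \ =\ \sum_i\sum_{d\in\D_i}\lambda_d\|v_d\|^2
 \ =\ \sum_i m_i^2+\sum_i\sum_{d\in\D_i}\lambda_d\|v_d+m_id\|^2 .
\]
To check the last equality, expand the squares and use the second identity in
\eqref{eq:means}. This proves the bound.

If the bound is attained, then $v_d=-m_id$ for all $i$ and all $d\in\D_i$. Now
\eqref{eq:v} says that $d$ has dot product $-1/m_i$ with the rest of its block
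and is orthogonal to the other blocks. Conversely, pairwise orthogonal regular
simplices attain the bound by \eqref{eq:lower}.
\end{proof}

\begin{corollary}[All optimal positive bases over $\Omega$]\label{cor:omega}
The classes $\Omega$ and $\Omega^+$ have the same optimal positive bases, namely
the unions of pairwise orthogonal regular simplices of balanced dimensions.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:omega} and \eqref{eq:integers}, every $\D\in\Omega$ satisfies
$\cm(\D)\le1/\sqrt N$, with equality exactly for these unions. They all lie in
$\Omega^+$.
\end{proof}

\begin{example}
For $n=3$ and $s=5$, the balanced dimensions are $1$ and $2$. The optimum over
$\Omega$ consists of an equilateral triangle on a great circle and the two poles
of that circle, and its cosine measure is $1/\sqrt5$. This recovers the results
of \cite[Section 3.1]{HJP}, obtained there by block matrix inversion and a case
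analysis.
\end{example}

\section{Conclusion}\label{sec:conc}

The optimality theorem for $\Omega^+$ rests on two short estimates for a single
block, combined by Pythagoras' theorem. A random version of the same test vector
identifies all optimal positive bases over $\Omega$ (Corollary \ref{cor:omega}),
which confirms the conjecture of \cite{HJP} that their blocks are orthogonal.

It is also conjectured in \cite{HJP} that these configurations are optimal among
all positive bases of size $s$, including those outside $\Omega$. This is known
for $s\in\{n+1,n+2,2n\}$ \cite{BW,Naevdal}. We do not prove it for the remaining
sizes, since the construction \eqref{eq:v} requires the blocks to span
complementary subspaces.

\end{document}
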